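# Class-Selection Rules and the Complexity of SHAP Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP scores of a tree ensemble can be computed in polynomial time when the outputs of the trees are added, and are #P-hard when the trees vote. This paper determines the cost of every other rule for combining the trees. For a fixed rule of degree $r$ in the votes, and trees with $n$ leaves, the running time grows as $n^r$. Under the Strong Exponential Time Hypothesis this exponent is optimal for every rule, even for deciding the sign of one score after polynomial preprocessing. In particular, the exponent of majority voting on $k$ trees is exactly $k$. With a fixed set of classes, the only tractable rules ignore all but a bounded number of trees. The paper also determines, unconditionally, the exponent of compiling an ensemble into a positive combination of d-DNNFs. This exponent is the conical degree of the rule, which can exceed the degree by an unbounded factor.

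## 1 Introduction

SHAP scores [Lundberg and Lee, 2017] use the Shapley value [Shapley, 1953] to divide a prediction among the features. They can be computed in polynomial time for a decision tree and, by linearity, for a sum of trees [Van den Broeck *et al.*, 2022; Arenas *et al.*, 2023].

An ensemble classifier also has a rule that turns the outputs of its trees into a class. Huang and Marques-Silva [2024] showed that this rule matters: with majority or weighted voting, computing SHAP scores is #P-hard. They also proposed *d-DNNF replication*, which computes the scores from one deterministic decomposable negation normal form (d-DNNF) per class.

Their results raise a question. What does an arbitrary rule cost, and can some other way of selecting a class keep SHAP scores tractable? To our knowledge, the exact cost was open even for majority voting. For $k$ trees with $n$ leaves each, the best bounds were an algorithm with exponent $k$ and #W[1]-hardness [Bassan *et al.*, 2025]. These bounds would permit near-linear time for any particular $k$.

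This paper answers the question in terms of the *degree* of the rule, i.e. the least $r$ such that the rule is a sum of functions of at most $r$ votes each. Let $m$ be the number of features.

1. For a fixed rule of degree $r\ge1$, SHAP scores can be computed in time $n^r\,\mathrm{poly}(m)$. Under the Strong Exponential Time Hypothesis (SETH), time $n^{r-\varepsilon}\,\mathrm{poly}(m)$ is impossible, even for the sign of one score and after polynomial preprocessing (Propositions 6 and 8).
2. Let the number of trees grow. Under the Exponential Time Hypothesis (ETH), a family of rules is tractable iff its degree is bounded. For a fixed set of classes, this means that the rules depend on boundedly many trees (Propositions 3, 7 and 8).
3. Unconditionally, the exponent of representing an ensemble by a positive combination of d-DNNFs is the *conical degree* of its rule (Proposition 10). A majority of $k$ trees can thus require d-DNNFs of size $n^{k-o(1)}$. For one rule on nine trees, the exponent of SHAP scores is at most 4, whereas replication requires size $n^{9-o(1)}$.

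Section 2 fixes notation and Section 3 reviews earlier work. Section 4 introduces rules and their degrees. Section 5 proves the conditional lower bounds. Section 6 gives the matching algorithm and analyzes replication, with one proof deferred to Appendix A. Section 7 concludes.

## 2 Preliminaries

**Classifiers & decision trees.** Each feature $i\in\mathcal F=\{1,\dots,m\}$ has a finite domain $\mathbb D_i$. A classifier is a map $\kappa$ from $\prod_i\mathbb D_i$ to a finite set of rational numbers, called classes. The notation $\mathrm{poly}(m)$ also hides polynomial factors in the domain sizes.

Each internal node of a decision tree (DT) partitions the domain of one feature into two or more parts. The inputs reaching a leaf therefore form a *box* $\prod_iE_i$, with $E_i\subseteq\mathbb D_i$. A DT is *read-once* if no path tests a feature twice. The algorithm in this paper accepts arbitrary DTs. All lower bounds use read-once DTs on binary features.

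**SHAP scores.** Given a point $\mathbf v$, let $\phi(\mathcal S)$ be the uniform average of $\kappa$ over the points that agree with $\mathbf v$ on $\mathcal S$. The score of feature $i$ is
$$\mathsf{Sc}(i)=\sum_{\mathcal S\subseteq\mathcal F\setminus\{i\}}\frac{|\mathcal S|!\,(m-|\mathcal S|-1)!}{m!}\bigl(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\bigr).$$
It is linear in $\kappa$. The coefficient of $\mathcal S$ equals $\int_0^1t^{|\mathcal S|}(1-t)^{m-1-|\mathcal S|}dt$ [Owen, 1972], which gives two formulas.

First, let $\kappa$ be the indicator of a box. With $e_j=[v_j\in E_j]$ and $u_j=|E_j|/|\mathbb D_j|$,
$$\mathsf{Sc}(i)=(e_i-u_i)\int_0^1\prod_{j\ne i}\bigl(te_j+(1-t)u_j\bigr)\,dt.\tag{1}$$

Second, let the features be binary. Write $\mathbf E_p$ for the expectation when each feature independently agrees with $\mathbf v$ with probability $p$, and put $q=1-p$. Substituting $p=(1+t)/2$ gives
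$$\mathsf{Sc}(i)=\int_{1/2}^1\bigl(\mathbf E_p[\kappa\mid x_i=v_i]-\mathbf E_p[\kappa\mid x_i\ne v_i]\bigr)\,dp.\tag{2}$$

**d-DNNFs.** A d-DNNF is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants. The inputs of an $\wedge$-gate share no feature, and the inputs of an $\vee$-gate are never both true [Darwiche and Marquis, 2002]. Its size is its number of gates.

**Hypotheses.** ETH asserts that, for some $\delta>0$, 3-SAT on $M$ variables has no $O(2^{\delta M})$-time algorithm. SETH asserts that for every $\delta>0$ there is a $w$ such that $w$-SAT has no $O(2^{(1-\delta)M})$-time algorithm [Impagliazzo and Paturi, 2001]. All algorithms are deterministic.

## 3 Earlier Complexity Results

**Tractable cases.** SHAP scores are tractable for d-DNNFs [Arenas *et al.*, 2023], and hence for linear combinations of d-DNNFs [Huang and Marques-Silva, 2024]. An ensemble of $k$ trees is equivalent to one tree with at most $n^k$ leaves [Ordyniak *et al.*, 2024]. Enumerating these leaves computes its scores [Bassan *et al.*, 2025]. Practical compilers from forests to circuits also exist [Ji and Darwiche, 2026].

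**Intractable cases.** The reduction of Huang and Marques-Silva [2024] pads a forest with constant trees, so that majority voting becomes a conjunction. Bassan *et al.* [2025] prove #W[1]-hardness with $k$ as the parameter. Padding leaves only about $k/2$ active trees, and so cannot yield exponent $k$. For a rule such as parity, it does not yield even a conjunction of two trees. Section 5 uses a cancellation argument instead.

Polynomial degree also governs the compressibility of Max-CSPs [Jansen and Włodarczyk, 2020]. For Shapley values, lower bounds have been studied in terms of the order of interaction among features [Uribarri and Matakos, 2026]. The degree used here measures interaction among trees, each of which may depend on all the features.

## 4 Class-Selection Rules & Their Degrees

**General case.** Let $\mathcal V$ be a finite set of *votes*, e.g. classes, or pairs of a class and a weight. A *rule* is a map $g:\mathcal V^k\to\mathbb Q$. An ensemble with rule $g$ consists of DTs $\mathcal T_1,\dots,\mathcal T_k$, each with at most $n$ leaves labeled by votes. It computes
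$$\kappa(\mathbf x)=g(\mathcal T_1(\mathbf x),\dots,\mathcal T_k(\mathbf x)).$$

**Definition 1.** *The degree $\deg(g)$ is the least $r$ such that $g$ is a sum of functions that each depend on at most $r$ votes. For $g\ge0$, the conical degree $\deg^+(g)$ is defined in the same way, with non-negative summands.*

For $g\ge0$ we have $\deg(g)\le\deg^+(g)\le k$.

Fix any default vote. For $\mathbf y\in\mathcal V^k$ and $I\subseteq[k]$, let $\mathbf y^I$ agree with $\mathbf y$ on $I$ and take the default elsewhere. Define
$$g_J(\mathbf y)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g(\mathbf y^I).\tag{3}$$
This function depends only on the votes in $J$. The following facts are standard.

**Proposition 1.** *Let $r=\deg(g)\ge1$.*

1. *$g=\sum_Jg_J$, and $r$ is the largest size of a set $J$ with $g_J\not\equiv0$.*
2. *One can fix $k-r$ votes, and restrict each remaining vote to two values named $\pm1$, so that the resulting function $h:\{-1,1\}^r\to\mathbb Q$ satisfies*
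$$\hat h:=2^{-r}\sum_{\mathbf u}h(\mathbf u)\prod_ju_j\ne0.$$

*Proof.* The identity is Möbius inversion, and it shows that some $g_J$ with $|J|\ge r$ is non-zero. The linear map $g\mapsto g_J$ annihilates every function that ignores a vote $j\in J$, since the terms for $I$ and $I\cup\{j\}$ cancel. Hence $g_J\equiv0$ for $|J|>r$.

Now take $|J|=r$ and $g_J(\mathbf y)\ne0$. Fix the votes outside $J$ to the default, and let vote $j\in J$ be either $y_j$ or the default. Then $\hat h=\pm2^{-r}g_J(\mathbf y)$. □

**Majority voting.** Here the votes are classes, and the most frequent class is selected. Ties are broken by a fixed order on the classes.

**Proposition 2.** *With at least two classes, majority voting on $k$ trees has degree $k$.*

*Proof.* Restrict the votes to classes $c\ne c'$, with default $c$. The rule selects $c'$ iff at least $b$ trees vote for it, for some $1\le b\le k$. Therefore
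$$g_{[k]}(c',\dots,c')=(c'-c)\sum_{i=b}^k(-1)^{k-i}\binom ki=\pm(c'-c)\binom{k-1}{b-1}\ne0.\qquad\square$$

**Example 1.** *Let four trees vote $\pm1$, and let the rule return the sign of the sum, with 0 for a tie. This is the average of the four majorities on three trees. Their cubic terms are distinct, and so the degree is 3.*

**Example 2.** *The following rule is due to Nisan and Szegedy [1994], up to negation. For votes in $\{0,1\}$, the test for unanimity of three trees is*
$$U=1-y_1-y_2-y_3+y_1y_2+y_1y_3+y_2y_3.$$
*Composing $U$ with itself to depth $d$ gives a rule $U_d$ on $3^d$ trees, of degree at most $2^d$. It equals 1 on the all-ones vector, and 0 after any single change to that vector. A non-negative summand that is positive on this vector must therefore depend on every vote. Hence $\deg^+(U_d)=3^d$.*

**Rules with few classes.** A rule is *equitable* if it is invariant under a transitive group of permutations of the trees [Bartholdi *et al.*, 2021]. Examples are majority voting and majority of equally sized majorities. Summing the votes is equitable and has degree 1, but its number of outputs grows with $k$. Standard arguments from query complexity show that such growth is necessary.

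**Proposition 3.** *Let $g$ have degree $r\ge1$ and take $K$ values. Put $d=(K-1)r\lceil\log_2|\mathcal V|\rceil$. Then $g$ depends on at most $K2^{2d^3}$ votes. If $g$ is equitable, then $k\le4d^6$.*

*Proof.* The indicator of $g=c$ is a polynomial of degree $K-1$ in $g$. Encode each vote by $\lceil\log_2|\mathcal V|\rceil$ bits, using a surjection onto $\mathcal V$. The indicator becomes a boolean function of real degree at most $d$. Every such function has a decision tree of depth at most $2d^3$ [Midrijanis, 2004]. Counting the nodes of these $K$ trees proves the first claim.

Fix a value $c$ of $g$. Its tree gives two partial assignments of votes, on sets $I$ and $I'$ of size at most $2d^3$. One forces $g=c$ and the other forces $g\ne c$. Thus $\pi(I)$ meets $I'$ for every symmetry $\pi$ of $g$. For a uniform element $\pi$ of a transitive group, the expected size of this intersection is $|I||I'|/k$. Hence $k\le4d^6$. □

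## 5 Intractable Cases

Throughout this section, $g$ has degree $r\ge1$, and $h$ is the restriction from Proposition 1. The $k-r$ fixed votes are cast by constant trees.

**Every rule of degree $r$ can multiply $r$ trees.** The first step cancels all lower-order terms of $h$. It uses random signs that remain unbiased for every $p$ in (2), obtained from pairs of features as in von Neumann [1951].

**Proposition 4.** *Let $f_1,\dots,f_r$ be read-once DTs on binary features $\mathbf z$, with outputs in $\{-1,0,1\}$, and fix a point to be explained. One can add $2r-1$ features, including a feature $x_0$, and build an ensemble with rule $g$ such that*
$$\mathsf{Sc}(x_0)=2\hat h\int_{1/2}^1(2pq)^{r-1}\,\mathbf E_p\Bigl[\prod_jf_j\Bigr]\,dp.\tag{4}$$
*The ensemble does not depend on the point, and the new features have value 1 in the point. The $j$-th active tree is read-once and has at most 16 times as many leaves as $f_j$.*

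*Proof.* Add $x_0$ and pairs $x_j,x'_j$ for $1\le j<r$. Put
$$\sigma_0=2x_0-1,\qquad\sigma_j=x_j-x'_j\quad(1\le j<r),\qquad\sigma_r=1.$$
Tree $j$ computes $u_j=\sigma_{j-1}\sigma_jf_j(\mathbf z)$, which requires at most four additional tests. It votes $-1$ if $u_j=-1$, and $+1$ otherwise.

Under $\mathbf E_p$, the variables $\sigma_1,\dots,\sigma_{r-1}$ are independent and symmetric, and each is non-zero with probability $2pq$. Condition on $\mathbf z$ and on their absolute values. This determines which $u_j$ vanish.

1. Suppose some $u_j=0$. Negating $\sigma_0,\dots,\sigma_{j-1}$ leaves $\mathbf u$ unchanged, and preserves the conditional law of $\sigma_1,\dots,\sigma_{r-1}$. So the conditional mean of $\kappa$ is the same for both values of $x_0$.
2. Suppose no $u_j$ vanishes. Then $\mathbf u$ is uniform among the sign vectors with product $\sigma_0\prod_jf_j$. The conditional mean of $\kappa$ is the average of $h$ plus $\hat h\sigma_0\prod_jf_j$.

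The difference between the means for $x_0=1$ and $x_0=0$ is thus $2\hat h\prod_jf_j$ if all $\sigma_j$ are non-zero, and 0 otherwise. Substituting into (2) gives (4). □

**Example 3.** *For the majority of three votes $\pm1$, we have $h=(u_1+u_2+u_3-u_1u_2u_3)/2$ and $\hat h=-1/2$. No tree is used as padding. If $f_1=f_2=f_3=1$, then $\mathsf{Sc}(x_0)=-\int_{1/2}^14p^2q^2\,dp=-1/15$.*

**One score counts the models of a formula.** We divide the variables of a formula among the $r$ trees, following the split-and-list method [Williams, 2005; Pătraşcu and Williams, 2010]. The formula itself is stored in the point being explained. Let $\#\psi$ denote the number of models of $\psi$.

**Proposition 5.** *Fix $w\ge1$, and let $N\ge w+2$ be a multiple of $r$. There is an ensemble with rule $g$, with $m=O(N^{w+2})$ and $n=O(2^{N/r}m)$, that has the following property. For every $w$-CNF $\psi$ on $N-2$ variables, there are a point $\mathbf v$ and a rational $\lambda>0$ with*
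$$\bigl|\mathsf{Sc}(x_0)/\lambda-(2\,\#\psi-1)\bigr|\le1/4.\tag{5}$$
*Given the restriction defining $h$ and the number $\hat h$, the ensemble can be built in time $2^{N/r}\mathrm{poly}(N,k)$, and $\mathbf v$ and $\lambda$ in polynomial time. The implicit constants depend only on $w$.*

*Proof.* Let $\mathcal C$ be the set of all clauses on exactly $w+1$ distinct variables from $\alpha_1,\dots,\alpha_N$. Every assignment satisfies the same number $Q$ of these clauses. Put $L=N+3$ and $P=L(2Q+7)$.

*The ensemble.* Create a pair of features for each variable, a block of $L$ features for each clause in $\mathcal C$, and $P$ padding features. Divide the variables into $r$ equal groups, with $\alpha_1$ in the first. The tree $f_j$ proceeds as follows.

1. It reads the pairs of group $j$, and outputs 0 as soon as a pair has equal entries. Otherwise, the first entries define an assignment to the group.
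2. It reads the blocks of all clauses that contain a literal made true by this assignment. The tree $f_1$ also reads the padding. It outputs 0 as soon as one of these features is 0.
3. Otherwise it outputs 1, except that $f_1$ outputs $\mathrm{sgn}(\hat h)(-1)^{\alpha_1}$.

Each $f_j$ is read-once and has $O(2^{N/r}m)$ leaves. Apply Proposition 4 to these trees.

*The point.* Write $\psi$ over $\alpha_3,\dots,\alpha_N$, without tautological clauses, and let
$$\varphi=\bigwedge_{C\in\psi}(\alpha_1\vee C)\ \wedge\ \bigwedge_{i\ge2}(\neg\alpha_1\vee\neg\alpha_i).$$
This formula has $2\,\#\psi$ models with $\alpha_1=0$, and one with $\alpha_1=1$. Replace each short clause by all its extensions, so that $\varphi\subseteq\mathcal C$. Since $\varphi$ has a model, $|\varphi|\le Q$. In $\mathbf v$, set the blocks of the clauses outside $\varphi$ to 0, and all other features to 1.

*The score.* Suppose an assignment $\alpha$ falsifies $e=e(\alpha)$ clauses of $\varphi$. It then satisfies $|\varphi|-e$ clauses in $\varphi$, and $Q-|\varphi|+e$ clauses outside $\varphi$. The probability that the pairs encode $\alpha$ and that all $f_j$ are non-zero is
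$$(pq)^N\,p^{P+L(|\varphi|-e)}\,q^{L(Q-|\varphi|+e)}.$$
Put $A=r-1+N+P+L|\varphi|$ and $B=r-1+N+L(Q-|\varphi|)$. By (4),
$$\mathsf{Sc}(x_0)=2^r|\hat h|\sum_\alpha(-1)^{\alpha_1}G_{e(\alpha)},\qquad G_e=\int_{1/2}^1p^{A-Le}q^{B+Le}\,dp.$$
Let $\lambda=2^r|\hat h|G_0$. The models of $\varphi$ contribute exactly $\lambda(2\,\#\psi-1)$.

It remains to bound the other terms. Since $q\le p$, we have $G_e\le G_1$ for $e\ge1$. Since $r\le N\le L$, we have $B+L\le L(Q+3)$, and so $A-L\ge2(B+L)$. In particular $A\ge B$, so $G_0$ is at least half of the same integral taken over $[0,1]$. Comparing beta integrals,
$$\frac{G_1}{G_0}\le2\,\frac{(A-L)!\,(B+L)!}{A!\,B!}=2\prod_{i=1}^L\frac{B+i}{A-L+i}\le2^{1-L}=2^{-N-2}.$$
There are at most $2^N$ such terms, which proves (5). □

**The exponent is at least the degree.**

**Proposition 6.** *Assume SETH. Fix a rule of degree $r\ge1$ and constants $c\ge1$ and $0<\varepsilon<1$. No algorithm can preprocess an ensemble with this rule in time $n^c\,\mathrm{poly}(m)$, and then decide whether $\mathsf{Sc}(i)>0$, for given $\mathbf v$ and $i$, in time $n^{r-\varepsilon}\,\mathrm{poly}(m)$.*

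*Proof.* We spread the preprocessing cost over many queries, as in lower bounds for dynamic problems [Abboud and Vassilevska Williams, 2014]. Given a $w$-CNF on $M$ variables, with $M$ large, put $N=r\lfloor M/(2cr)\rfloor$. Build and preprocess the ensemble of Proposition 5. This takes time at most $2^{M/2}\mathrm{poly}(M)$.

Enumerate the assignments to all but $N-2$ variables. Each leaves a $w$-CNF $\psi$. By (5), the corresponding score is positive if $\psi$ is satisfiable, and negative otherwise. The queries take total time
$$2^{M-N+2}\cdot2^{N-\varepsilon N/r}\,\mathrm{poly}(M).$$
Thus $w$-SAT is decided in time $2^{(1-\delta)M}\mathrm{poly}(M)$, with $\delta=\varepsilon/(2cr)$. Since $\delta$ does not depend on $w$, this contradicts SETH. □

The bound also applies to multiplicative approximations, since these preserve the sign. The scores in the reduction are very small, so the result does not restrict additive approximation by sampling.

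**Growing ensembles.** A *family* is a sequence of rules $g_k:\mathcal V^k\to\mathbb Q$, for $k\ge1$, that can be evaluated in time polynomial in $k$. The set $\mathcal V$ is fixed.

**Proposition 7.** *For a family $(g_k)$, the following hold.*

1. *If the degrees are unbounded, SHAP scores cannot be computed in polynomial time unless ETH fails.*
2. *If the rules are non-constant and equitable, and take values in a fixed finite set, then computing SHAP scores is #P-hard under polynomial-time reductions with polynomial advice.*

*Proof.* For the first claim, suppose the running time is $O((knm)^c)$, with $c\ge1$. Given $\delta>0$, fix $k$ with $r=\deg(g_k)>c/\delta$. Proposition 5 then decides 3-SAT on $M$ variables in time $2^{cM/r}\mathrm{poly}(M)=O(2^{\delta M})$.

For the second claim, Proposition 3 gives $\deg(g_k)=\Omega(k^{1/6})$. For 3-CNFs on $M\ge3$ variables, choose $k=O(M^6)$ with $r=\deg(g_k)\ge M+2$. The advice consists of $k$, the restriction and $\hat h$. Apply Proposition 5 with $N=r$, adding unused variables to the formula. The ensemble has polynomial size, and rounding in (5) recovers the number of models. □

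## 6 Tractable Cases

### 6.1 Expanding the Rule

The matching algorithm is elementary. It applies linearity to the expansion of the rule.

**Proposition 8.** *For a fixed rule of degree $r\ge1$, all SHAP scores can be computed in time $n^r\,\mathrm{poly}(m)$. For a family of bounded degree, they can be computed in polynomial time.*

*Proof.* For each $J\subseteq[k]$ with $|J|\le r$, enumerate the ways of choosing one leaf from each tree in $J$. Intersect the boxes of these leaves, and weight the intersection by the value of $g_J$ on their votes. By Proposition 1, $\kappa$ is the sum of these weighted boxes.

There are at most $(kn+1)^r$ boxes. By (3), each weight takes at most $2^r$ evaluations of $g$. By (1), the scores of each box take $\mathrm{poly}(m)$ time. Adding them gives the result. □

Under SETH, the exponent of a fixed rule is therefore exactly its degree. It is $k$ for majority voting, and 3 for the four trees of Example 1. It is also $k$ for weighted voting, which includes majority voting, because the algorithm's running time does not depend on $|\mathcal V|$.

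Under ETH, a family is tractable iff its degree is bounded. For a fixed set of classes, Proposition 3 shows that this holds iff the rules depend on boundedly many trees.

The number of boxes in the algorithm is optimal without any hypothesis. The proof is the usual rank argument for pattern matrices [Sherstov, 2011].

**Proposition 9.** *For every rule of degree $r\ge1$ and every $n=2^{\ell+1}$, some ensemble with this rule is not a linear combination of fewer than $(n/2)^r$ boxes.*

*Proof.* Let active tree $j$ read its own $\ell$-bit address $a_j$, and vote the value of a feature $z_{j,a_j}\in\{-1,1\}$. View $\kappa$ as a matrix with rows $\mathbf a$ and columns $\mathbf z$. As a polynomial in $\mathbf z$, row $\mathbf a$ contains the monomial $\prod_jz_{j,a_j}$ with coefficient $\hat h\ne0$, and no other row contains it. The rank is therefore $2^{\ell r}$. Each box has rank at most 1. □

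### 6.2 The Cost of d-DNNF Replication

A d-DNNF can be exponentially smaller than any sum of boxes, so Proposition 9 does not limit compilation. Call
$$\kappa=\sum_l\lambda_l\kappa_l,\qquad\lambda_l>0,$$
a *positive representation* if each $\kappa_l$ is given by a d-DNNF. Its size is the total size of these circuits. When the classes are non-negative, replication produces such a representation, with one circuit for each non-zero class.

**Proposition 10.** *Fix a non-constant rule $g\ge0$, and let $s=\deg^+(g)$. Every ensemble with rule $g$ on binary features has a positive representation of size $O(n^sm)$. For infinitely many $n$, some such ensemble with $m=O(\log^4n)$ requires size $n^s/\mathrm{polylog}(n)$.*

*Proof.* For the upper bound, repeat the expansion in Proposition 8 with non-negative summands. Each box is a d-DNNF of size $O(m)$. Appendix A proves the lower bound. □

**Example 4.** *Majority voting on $k$ boolean trees has conical degree $k$. In the worst case, d-DNNFs therefore improve on the product tree by at most a polylogarithmic factor. For the rule $U_d$ of Example 2, replication can require size $n^{3^d-o(1)}$, whereas Proposition 8 takes time $n^{2^d}\mathrm{poly}(m)$.*

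The lower bound adapts the approximation of rectangles by non-negative juntas [Göös *et al.*, 2016], and uses density-restoring partitions [Göös *et al.*, 2020]. Those methods assume one fixed partition of the features, whereas a d-DNNF may use many. Earlier transfers beyond a fixed partition showed that negation can cause superpolynomial growth for structured d-DNNFs [Vinall-Smeeth, 2024] and for general d-DNNFs [arXiv:2612.32138, 2026]. Proposition 10 gives the exact exponent for every fixed rule applied to decision trees.

## 7 Conclusions

Under SETH, the degree of the class-selection rule is the exponent of computing SHAP scores. Addition has the smallest possible exponent, and majority voting has the largest. With a fixed set of classes, no rule that uses an unbounded number of trees restores tractability. Positive combinations of d-DNNFs are governed by the conical degree instead, so compiling each class separately can be far from optimal.

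The hard ensembles contain long paths. It remains open whether the exponent $r$ is also necessary for balanced trees on binary features, of depth $(1+o(1))\log_2n$.

## A Appendix – Lower Bound for Positive Representations

**Rectangles.** A *balanced rectangle* is a set of inputs $R_1\times R_2$, where the features are divided into two sides, each containing at least a third of them. The models of a d-DNNF of size $S$ are a disjoint union of $O(mS)$ balanced rectangles, each with its own division of the features [Bova *et al.*, 2016, Theorem 6]. The factor $m$ allows for smoothing the circuit.

Distances between distributions are total variation distances. Below, $\ell\to\infty$, while $g$ and an integer $\tau$ stay fixed. The value of $\tau$ is chosen at the end and depends only on $g$. Identify $\mathcal V$ with the integers modulo $V=|\mathcal V|$.

**The ensemble.** Put $M=\ell^4$ and $w=100\ell$. For each address $a\in\{0,1\}^\ell$, choose disjoint $w$-subsets $S_1(a),\dots,S_\tau(a)$ of $[M]$, with union $S(a)$. Call $a$ *bad* for $Z\subseteq[M]$ if $|S_i(a)\cap Z|<w/10$ for some $i$. We require two properties.

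- **(P1)** Every $Z$ with $|Z|\ge M/5$ has at most $M$ bad addresses.
- **(P2)** For independent uniform $a$ and $a'$, the sets $S(a)$ and $S(a')$ intersect with probability $o(1)$.

Choose the sets uniformly, and independently for different addresses. By Hoeffding's inequality for sampling without replacement, an address is bad for a given $Z$ with probability at most $\tau e^{-w/50}\le2^{-\ell}/4$. So $Z$ has $M$ or more bad addresses with probability at most $4^{-M}$, and (P1) fails with probability at most $2^{-M}$. The probability in (P2) has expectation at most $2^{-\ell}+(\tau w)^2/M=o(1)$. By Markov's inequality, some choice satisfies both properties.

The ensemble has shared features $z_1,\dots,z_M$, and tree $j$ has its own $\ell$ address features $a_j$. After reading $a_j$, the tree evaluates the $\tau$ conjunctions $\bigwedge_{u\in S_i(a_j)}z_u$. If $Y_j$ of them are true, it votes $Y_j\bmod V$. The trees are read-once, with
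$$n=2^\ell(w+1)^\tau,\qquad m=M+k\ell.$$

**An auxiliary distribution.** Let $\mu$ be the product distribution with uniform addresses and $\Pr[z_u=1]=2^{-1/w}$. Each conjunction is true with probability $1/2$.

Let $\beta<1$ be the maximum of $|1-t+t\omega|$ over $t\in[1/2,2^{-1/10}]$ and $V$-th roots of unity $\omega\ne1$. Fourier inversion modulo $V$ gives the following fact.

- **(F)** Consider a sum of independent bits, at least $Y$ of which have means in $[1/2,2^{-1/10}]$. Modulo $V$, this sum is within distance $V\beta^Y$ of uniform.

Define
$$\zeta(\mathbf x)=[S(a_1),\dots,S(a_k)\text{ are not pairwise disjoint}]+V\sum_j\beta^{Y_j(\mathbf x)},$$
and put $\epsilon_\tau=kV\bigl(\frac{1+\beta}2\bigr)^\tau$. Each $Y_j$ is binomial, so (P2) gives $\mathbf E_\mu\zeta\le\epsilon_\tau+o(1)$. By (P2) and (F), the law $\pi$ of the vote vector under $\mu$ is within distance $\epsilon_\tau+o(1)$ of uniform.

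**Proposition 11.** *Every balanced rectangle can be partitioned into a remainder of $\mu$-measure at most $\theta=2(s\ell+1)\ell^{10k}2^{-s\ell}$ and pieces $P$ with the following property. The law $\pi_P$ of the votes under $\mu$ conditioned on $P$ is within distance $\mathbf E_\mu[\zeta\mid P]+o(1)$ of a law $\pi'_P$ whose mass function depends on at most $s-1$ votes. The $o(1)$ term is uniform over rectangles and pieces.*

*Proof.* Write the rectangle as $R_1\times R_2$, and write $\mu=\mu_1\times\mu_2$. Side $b\in\{1,2\}$ contains a set $Z_b\subseteq[M]$ of shared features, and a possibly empty part $a_j^{(b)}$ of each address. Put $\delta=\ell^{-5}$ and $\eta=\ell^{-2}$.

*Step 1: partition each side.* Let $X$ be the part of $R_b$ not yet assigned to a cell. Choose a maximal $I\subseteq[k]$ such that some assignment to $(a_j^{(b)})_{j\in I}$ has probability at least $\delta^{|I|}$ given $X$. The points of $X$ with this assignment form the next cell. Repeat until $X$ is empty.

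Within a cell, the parts indexed by $I$ are fixed. By maximality, each other part takes every value with probability less than $\delta$.

For any $\rho>0$, the cells of measure at most $\rho$ have total measure at most $\rho\delta^{-k}$. Indeed, when the first of them is formed, $X$ contains all of them and has measure at most $\rho\delta^{-k}$.

*Step 2: discard small products.* Put into the remainder each product of cells $P_1\times P_2$ with measure at most $2^{-s\ell}$. For such a product, some integer $0\le i\le s\ell$ satisfies
$$\mu_1(P_1)\le2^{-i},\qquad\mu_2(P_2)\le2^{i+1-s\ell}.$$
Summing the bound of Step 1 over $i$ shows that the remainder has measure at most $\theta$.

The other products are the pieces. Fix a piece $P=P_1\times P_2$, with index sets $I_1$ and $I_2$, and let $J=I_1\cap I_2$. The addresses in $J$ are completely fixed, so $2^{-s\ell}<\mu(P)\le2^{-|J|\ell}$. Hence $|J|\le s-1$. From now on, $\mathbf x$ is drawn from $\mu$ conditioned on $P$. Its two sides are independent.

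*Step 3: redraw rarely used features.* Let $W=\bigcup_jS(a_j)$. Given the address parts $\mathbf a^{(1)}$ on side 1, define
$$H_1=\{u\in Z_1:\Pr[u\in W\mid\mathbf a^{(1)}]\ge\eta\},\qquad F_1=(W\cap Z_1)\setminus H_1.$$
Define $H_2$ and $F_2$ symmetrically. Since $|W|\le k\tau w$, we have $|H_b|\le k\tau w/\eta=O(\ell^3)$.

Obtain $\mathbf x'$ from $\mathbf x$ by redrawing the features in $F_1\cup F_2$ independently from $\mu$. We claim that this changes the law of the votes by $o(1)$.

Fix $\mathbf a^{(1)}$, and let $\nu$ be the conditional law of $\mathbf z_{Z_1}$. Order $Z_1$ with $H_1$ first. Let $d_u$ be the expected relative entropy, in bits, of the law of $z_u$ given the earlier features, with respect to its law under $\mu$. By the chain rule, $\sum_ud_u=D(\nu\,\|\,\mu_{Z_1})$.

For a fixed $F\subseteq Z_1\setminus H_1$, the chain rule and convexity give
$$\mathbf E\,D\bigl(\mathrm{law}(\mathbf z_F\mid\mathbf z_{H_1})\,\|\,\mu_F\bigr)\le\sum_{u\in F}d_u.$$
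Given $\mathbf a^{(1)}$, the set $F_1$ is independent of $\mathbf z_{Z_1}$, and contains each feature with probability at most $\eta$. Averaging over $F_1$ bounds the left side by $\eta D(\nu\,\|\,\mu_{Z_1})$. Averaging over $\mathbf a^{(1)}$ then bounds it by
$$\eta\log_2\frac1{\mu_1(P_1)}\le\frac s\ell.$$

By Pinsker's and Jensen's inequalities, redrawing $F_1$ changes the law of $(\mathbf a,\mathbf z_{H_1\cup F_1})$ by at most $\sqrt{s/\ell}$. The same holds on side 2, and the sides are independent given $\mathbf a$. The votes depend only on $\mathbf a$ and the features in $H_1\cup F_1\cup H_2\cup F_2$. Their law therefore changes by at most $2\sqrt{s/\ell}$, as claimed.

*Step 4: analyze the redrawn votes.* If $j\in J$, then $S(a_j)$ is fixed on $P$, and so lies in $H_1\cup H_2$. Vote $j$ is unchanged.

If $j\notin J$, suppose by symmetry that $j\notin I_2$. The rectangle is balanced, so $|Z_1\setminus H_1|\ge M/5$ for large $\ell$. Given $\mathbf a^{(1)}$, this set is fixed, and $a_j$ takes each value with probability less than $\delta$. By (P1), $a_j$ is bad for this set with probability at most $M\delta=1/\ell$. Hence, except with probability $k/\ell$, at least $w/10$ features are redrawn in every conjunction of every tree outside $J$.

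Condition on an $\mathbf x$ for which this holds and the sets $S(a_j)$ are pairwise disjoint. All conjunctions at $\mathbf x'$ are then independent. For $j\notin J$, each of the $Y_j(\mathbf x)$ conjunctions that were true remains true with probability in $[1/2,2^{-1/10}]$. By (F), the votes outside $J$ are jointly within distance $\zeta(\mathbf x)$ of uniform. If the sets overlap, the same bound holds because $\zeta(\mathbf x)\ge1$.

Let $\pi'_P$ keep the law of the votes in $J$, and make the other votes independent and uniform. Averaging over $\mathbf x$ and adding the error of Step 3 proves the proposition. □

**Completing the proof of Proposition 10.** A positive representation of size $S$ gives
$$\kappa=\sum_R\lambda_R\mathbf 1_R,$$
with $T=O(mS)$ non-empty balanced rectangles and positive coefficients. Put $\Gamma=\max g$. Each $\lambda_R$ is at most $\Gamma$. For every vote vector $\mathbf y$,
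$$g(\mathbf y)\,\pi(\mathbf y)=\sum_R\lambda_R\,\mu\bigl(R\cap\{\text{the votes equal }\mathbf y\}\bigr).$$

Apply Proposition 11 to each rectangle, and give each piece the coefficient of its rectangle. The remainders contribute total mass at most $\Gamma\theta T$. The pieces satisfy $\sum_P\lambda_P\mathbf 1_P\le\Gamma$ pointwise. Replacing each $\pi_P$ by $\pi'_P$ therefore changes the sum by at most $2\Gamma(\mathbf E_\mu\zeta+o(1))$ in $\ell_1$-norm. Since $\pi$ is close to uniform, we obtain
$$\Bigl\|V^{-k}g-\sum_P\lambda_P\,\mu(P)\,\pi'_P\Bigr\|_1\le\Gamma\bigl(4\epsilon_\tau+\theta T+o(1)\bigr).$$

The sum on the left lies in the cone generated by the indicators of assignments to $s-1$ votes. This cone is finitely generated, and hence closed. It does not contain $V^{-k}g$, because $\deg^+(g)=s$. So the left side is at least a constant $d>0$ that depends only on $g$.

Choose $\tau$ with $4\Gamma\epsilon_\tau\le d/2$. Then $T=\Omega(1/\theta)$, and
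$$S\ge2^{s\ell}/\mathrm{poly}(\ell)=n^s/\mathrm{polylog}(n).\qquad\square$$

## References

[Abboud and Vassilevska Williams, 2014] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In *FOCS*, 2014.

[Arenas *et al.*, 2023] M. Arenas, P. Barceló, L. Bertossi, and M. Monet. On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. *J. Mach. Learn. Res.*, 24, 2023.

[arXiv:2612.32138, 2026] d-DNNF is not polynomially closed under negation. *CoRR*, abs/2612.32138, 2026.

[Bartholdi *et al.*, 2021] L. Bartholdi, W. Hann-Caruthers, M. Josyula, O. Tamuz, and L. Yariv. Equitable voting rules. *Econometrica*, 89(2), 2021.

[Bassan *et al.*, 2025] S. Bassan, G. Amir, M. Zehavi, and G. Katz. What makes an ensemble (un)interpretable? In *ICML*, 2025.

[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

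[Darwiche and Marquis, 2002] A. Darwiche and P. Marquis. A knowledge compilation map. *J. Artif. Intell. Res.*, 17, 2002.

[Göös *et al.*, 2016] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

[Göös *et al.*, 2020] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*, 49(4), 2020.

[Huang and Marques-Silva, 2024] X. Huang and J. Marques-Silva. Updates on the complexity of SHAP scores. In *IJCAI*, 2024.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[Jansen and Włodarczyk, 2020] B. M. P. Jansen and M. Włodarczyk. Optimal polynomial-time compression for Boolean Max CSP. In *ESA*, 2020.

[Ji and Darwiche, 2026] C. Ji and A. Darwiche. Circuit representations of random forests with applications to XAI. *CoRR*, abs/2602.08362, 2026.

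[Lundberg and Lee, 2017] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

[Midrijanis, 2004] G. Midrijanis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complex.*, 4, 1994.

[Ordyniak *et al.*, 2024] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: A parameterized complexity analysis. *CoRR*, abs/2407.15780, 2024.

[Owen, 1972] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[Pătraşcu and Williams, 2010] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

[Shapley, 1953] L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games*, 2, 1953.

[Sherstov, 2011] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6), 2011.

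[Uribarri and Matakos, 2026] G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. *CoRR*, abs/2612.00325, 2026.

[Van den Broeck *et al.*, 2022] G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.*, 74, 2022.

[Vinall-Smeeth, 2024] H. Vinall-Smeeth. Structured d-DNNF is not closed under negation. In *IJCAI*, 2024.

[von Neumann, 1951] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348(2–3), 2005.
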